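\documentclass[12pt]{article}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vol}{vol}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Volume Proof of the Convergence Rate for Crowdsourcing with Subgroup Latent Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latent factor models describe crowd labels through unobserved features of tasks and workers. Xu, Yuan, Wang and Qu introduced such a model with subgroups and group-specific rotations, and their main theorem gives a Hellinger convergence rate for the penalized likelihood estimator. In this paper, we give a short and self-contained proof of that theorem. We bound a weighted square root of the likelihood ratio by its average over a small cube, which reduces the theorem to the volume of a product of two Euclidean balls. The proof uses no nets, brackets, chaining or empirical process theorems. It covers both penalties and a growing latent dimension. It also gives the explicit tail bound $\exp(-|\Omega|\epsilon^2/8)$, under a weaker condition on the tuning parameter and with a logarithmic factor that is never of larger order than the original one.

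\medskip
\noindent Key words: Grouping penalty; Hellinger distance; Latent factor model; Penalized likelihood.
\end{abstract}

\section{Introduction}

In crowdsourcing, many workers of uneven quality each label a few tasks. \citet{xu} model these labels by giving every task and every worker a latent factor. They fit the factors by a likelihood with a penalty that shrinks each factor toward the centroid of its subgroup. Their main result \citep[Theorem 1]{xu} bounds the Hellinger error of the fitted label distributions, with an exponentially small failure probability. The difficulty is uniformity: the likelihood is not concave, and the number of parameters grows with the numbers of tasks and workers.

The classical approach to such bounds is through bracketing entropy. One estimates the entropy of the model and applies the likelihood ratio inequalities of \citet{wongshen} and \citet{shen}, which rest on truncation, chaining and a decomposition into shells. \citet{bi} analyze recommender systems in this way. The main text of \citep{xu} also appeals to the theory of \citep{shen}; the details are in a separate supplement, which we have not consulted. The familiar shortcut, a single net with a Lipschitz estimate and a union bound, loses a logarithmic factor in part of the range of the theorem (Remark \ref{rem:net}).

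A second approach, going back to \citet{barroncover}, starts from the expectation of the square root of the likelihood ratio. The work closest to ours is that of \citet{chatterjee}, who build on \citep{bhll}. They round the parameter to a lattice in a random, unbiased way, expand the likelihood and the divergence to second order, and assign code lengths to the lattice points. The PAC-Bayesian bounds of \citet{zhang} and \citet{alquier} replace the code by a prior, and control the error averaged over a distribution on parameters. Centering that distribution at the maximum likelihood estimator is suggested in \citep[Remark 2.1]{alquier}. A centered perturbation with a second derivative bound is also the device of \citet{kakade} for generalized linear models.

In this paper, we prove the theorem of \citep{xu} by averaging over a cube. The square root identity and the centered perturbation come from the works just cited, and our averaging step is the PAC-Bayesian change of measure for two uniform distributions, where it is just Jensen's inequality. Our contribution is to show that this most elementary case, applied in the space of unconstrained factors, already gives the whole theorem.

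The argument is simpler than these approaches in two respects. First, nothing is discretized and no prior has to be designed. The rotations need not be parameterized, the centroids need not be quantized, and the subgroup structure enters only through one volume. Second, no general theorem lies behind the proof. Its tools are Taylor's formula, Jensen's and Markov's inequalities, a Gaussian integral, and an inequality between means that we prove in three lines.

Section 2 recalls the model and the statement to be proved. Section 3 describes the averaging argument. Section 4 states the results, and Section 5 discusses their scope. Complete proofs are in the supplementary materials at the end of the paper.

\section{Background and Notations}

There are $m$ tasks, $n$ workers, $C\ge2$ categories and $D$ worker subgroups. The label $r_{ij}\in\{0,\dots,C-1\}$ of task $i$ by worker $j$ is observed for $(i,j)\in\Omega$, and we write $N=|\Omega|$, so that $1\le N\le mn$. Let $k$ be the latent dimension and $p=(m+Cn)k$. A point $\bx\in\mathbb{R}^p$ lists vectors $\ba_i,\bb_{j,c}\in\mathbb{R}^k$ for $i\le m$, $j\le n$ and $0\le c\le C-1$. Every such point defines scores and label probabilities
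\begin{equation}\label{eq:model}
\bt_{ij}(\bx)=(\ba_i'\bb_{j,c})_{c=0}^{C-1},\qquad
f_{ij}(r;\bx)=f_{\bt_{ij}(\bx)}(r),\qquad
f_{\bt}(r)=\frac{e^{\theta_r}}{\sum_c e^{\theta_c}},
\end{equation}
and a negative log-likelihood $\cL(\bx)=-\sum_{(i,j)\in\Omega}\log f_{ij}(r_{ij};\bx)$.

A parameter of the model in \citep{xu} is a point $\bg\in\mathbb{R}^p$, together with memberships $U_i\in\{0,\dots,C-1\}$ and $V_j\in\{1,\dots,D\}$, such that $\bb_{j,c}=\mathbf{O}_c^{(V_j)}\bb_j$. Here the matrices $\mathbf{O}_c^{(d)}$ are orthogonal and $\mathbf{O}_0^{(d)}=\mathbf{I}$. Let $\mathbf{A}$ and $\mathbf{B}$ have rows $\ba_i'$ and $\bb_j'$, and let $\mathcal{U}$ and $\mathcal{V}$ replace each row by the mean of its subgroup. The penalty $\cG$ is one of
\[
\cG_1=\|\mathbf{A}\|_F^2+\|\mathbf{B}\|_F^2,\qquad
\cG_2=\|\mathbf{A}-\mathcal{U}\mathbf{A}\|_F^2+\|\mathbf{B}-\mathcal{V}\mathbf{B}\|_F^2,
\]
and the parameter space is
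\[
\cS=\{\bg:\ \cG(\bg)\le\tau_1,\ \|\bg\|_\infty\le\tau_2\}.
\]
The rotations and memberships are unknown. The numbers $C$, $D$ and $\tau_2$ are constants of the model, while $m,n,k,N$ and $\tau_1>0$ are arbitrary.

\begin{assumption}\label{as:sampling}
The labels $r_{ij}$ are independent with distributions $f_{ij}(\cdot\,;\bg^0)$, where $\bg^0\in\cS$. The set $\Omega$ is independent of the labels and uniformly distributed among sets of $N$ pairs.
\end{assumption}

If labels are missing independently with a common probability, as in the simulations of \citep{xu}, this holds conditionally on $N$. The law of $\Omega$ is left implicit in the original theorem; see Remark \ref{rem:reading}.

The error of $\bx$ is its Hellinger distance $\cH(\bx)$ from $\bg^0$, given by
\begin{equation}\label{eq:hell}
\cH^2(\bx)=\frac1{mn}\sum_{i,j}\sum_r\Big\{f_{ij}^{1/2}(r;\bx)-f_{ij}^{1/2}(r;\bg^0)\Big\}^2
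=2-\frac2{mn}\sum_{i,j}\rho_{ij}(\bx),
\end{equation}
where $\rho_{ij}(\bx)=\sum_r\{f_{ij}(r;\bx)f_{ij}(r;\bg^0)\}^{1/2}\in[0,1]$. The estimator $\hat\bg\in\cS$ minimizes $\cL+\lambda\cG$ over $\cS$ up to a tolerance $\tau_N\ge0$, where $\lambda\ge0$ and $\tau_N\to0$. (As in \citep{xu}, the tolerance is unrelated to the bounds $\tau_1,\tau_2$.) Comparing $\hat\bg$ with $\bg^0$ gives
\begin{equation}\label{eq:basic}
\cL(\hat\bg)\le\cL(\bg^0)+\lambda\tau_1+\tau_N .
\end{equation}

Theorem 1 of \citep{xu} asserts that, if $\lambda<\epsilon^2/\{\tau_1(m+n)\}$, then
\begin{equation}\label{eq:target}
P\{\cH(\hat\bg)\ge\epsilon\}\le7\exp(-c_1N\epsilon^2)
\end{equation}
for a constant $c_1>0$, where $\epsilon$ may be taken as small as
\begin{equation}\label{eq:rate}
\epsilon\asymp\bigg\{\frac{(m+n)k\,\Lambda}{N}\bigg\}^{1/2},\qquad
\Lambda=\log\frac{\tau_1N}{\sqrt{mnk}\,(m+n)} .
\end{equation}

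\section{Methodology}

The proof works with a single random function, defined on all of $\mathbb{R}^p$:
\begin{equation}\label{eq:F}
F(\bx)=\tfrac12\big\{N\cH^2(\bx)+\cL(\bg^0)-\cL(\bx)\big\}.
\end{equation}
By \eqref{eq:basic}, a large error forces $F(\hat\bg)$ to be large. At any fixed point we have $Ee^{F(\bx)}\le1$, so the task is to pass from a fixed point to the random point $\hat\bg$.

Let $Q=[-\sigma,\sigma]^p$ with $\sigma^2=(m+n)/N$. The scores are bilinear, so adding a uniform point of $Q$ to $\bg$ leaves their means unchanged. The first order terms therefore vanish on average, and $F(\bg)$ exceeds the mean of $F$ over $\bg+Q$ by at most a number $J$ of order $Nk\sigma^2=(m+n)k$, whatever the data. If a fixed set $T$ contains $\cS+Q$, Jensen's inequality gives
\[
e^{F(\hat\bg)}\le\frac{e^J}{\vol Q}\int_Te^{F(\bx)}\,d\bx,
\qquad\text{and hence}\qquad
Ee^{F(\hat\bg)}\le e^J\,\frac{\vol T}{\vol Q}.
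\]
The perturbed points need not satisfy the rotation constraints, since \eqref{eq:model} defines a distribution at every $\bx$. For given memberships, the penalty confines $\bg$ to a neighborhood of a subspace of dimension at most $C(D+1)k$. Thus $T$ can be taken to be a union of products of two balls, and the ratio of volumes supplies the logarithm in \eqref{eq:rate}.

\section{Theory}

We first state a finite-sample bound, and then recover the original theorem from it. Put
\[
y=\frac{\tau_1N}{k(m+n)^2},\qquad
K=8\log(CD)+8C\big\{4+\log C+(D+1)\tau_2+\tau_2^2\big\}.
\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:sampling} hold, and let $\cG$ be $\cG_1$ or $\cG_2$. If $\epsilon>0$ satisfies
\begin{equation}\label{eq:cond}
N\epsilon^2\ge K(m+n)k\log(e+y)+4\tau_N
\qquad\text{and}\qquad
\lambda\tau_1\le N\epsilon^2/2,
\end{equation}
then
\[
P\{\cH(\hat\bg)\ge\epsilon\}\le\exp(-N\epsilon^2/8).
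\]
\end{theorem}

\begin{corollary}[Theorem 1 of \citep{xu}]\label{cor:xu}
In the same setting, let $\bar\tau$ be an upper bound for the tolerances. If
\[
\epsilon^2\ge(2K+4\bar\tau)\,\frac{(m+n)k}{N}\max(\Lambda,1)
\qquad\text{and}\qquad
\lambda<\frac{\epsilon^2}{\tau_1(m+n)},
\]
then \eqref{eq:target} holds with $c_1=1/8$, even with $1$ in place of $7$.
\end{corollary}

The two rates in \citep[Corollary 1]{xu} follow by substitution. They correspond to $\tau_1\asymp(m+Cn)k$ for $\cG_1$ and $\tau_1\asymp(m_0+n_0)k$ for $\cG_2$, where $m_0$ and $n_0$ are the largest subgroup sizes.

\begin{remark}\label{rem:reading}
We have made two conventions of the original statement explicit. The set $\Omega$ is sampled at random, and the logarithm in \eqref{eq:rate} is read as $\max(\Lambda,1)$. The latter changes only a constant when $\Lambda$ is bounded below by a positive number. Neither convention can simply be dropped: Section S.3 shows that \eqref{eq:target}--\eqref{eq:rate} can fail for every estimator if $\Omega$ is an arbitrary fixed set, or if $\Lambda\to0$.
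\end{remark}

\begin{remark}\label{rem:net}
The cancellation of first order terms is what gives the full range of $\tau_1$. A Lipschitz estimate on a net calls for a mesh of order $(m+n)/N=\sigma^2$, whereas our cube has side $2\sigma$. For example, let $m=n$, $N=n^2$, $k=1$ and $\tau_1=2e$. The net argument then gives a squared error of order $n^{-1}\log n$, while \eqref{eq:rate} and Theorem \ref{thm:main} give $n^{-1}$.
\end{remark}

\begin{remark}
The proof applies to two variants. For a fixed set $\Omega$, Theorem \ref{thm:main} holds when \eqref{eq:hell} is averaged over $\Omega$ instead of all pairs; Step 1 is then the inequality of arithmetic and geometric means. Also, Section 5 of \citep{xu} displays the log-odds as $\ba_i'\bb_{j,c}$, without subtracting $\ba_i'\bb_{j,0}$. That version fixes the score of category $0$ at zero, which only removes a term in Step 2.
\end{remark}

\section{Discussion}

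We have derived the convergence rate of \citet{xu} from an average over a cube and a ratio of volumes. The proof uses three features of the model: the scores are bilinear, the logarithm of the softmax function has bounded first and second derivatives, and a neighborhood of the parameter space has small volume. It needs no lower bound on the label probabilities, which can be exponentially small in $k$. This is why $K$ does not depend on $k$.

Like the original theorem, our result is an upper bound for an approximate global minimizer. We make no general claim of minimax optimality, and no claim about the algorithm that computes the estimator. We also do not treat the separate results of \citep{xu} on recovering memberships and true labels. Those require separation between subgroups in addition to a Hellinger bound: if all true factors vanish, the labels are uniform whatever the memberships are.

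\section*{Supplementary Materials}

\subsection*{S.1\quad Proof of Theorem \ref{thm:main}}

If $N<m+n$, then \eqref{eq:cond} gives $\epsilon^2>2\ge\cH^2$ and there is nothing to prove. So assume that $\sigma=\{(m+n)/N\}^{1/2}\le1$. Let $Q=[-\sigma,\sigma]^p$, and let $F$ be as in \eqref{eq:F}.

\medskip
\noindent\emph{Step 1: a fixed point.}
For $\bx\in\mathbb{R}^p$, taking the expectation first over the labels and then over $\Omega$ gives
\begin{equation}\label{eq:one}
Ee^{F(\bx)}=e^{N\cH^2(\bx)/2}\;E\prod_{(i,j)\in\Omega}\rho_{ij}(\bx)
\le e^{N\cH^2(\bx)/2}\Big\{1-\frac{\cH^2(\bx)}2\Big\}^N\le1 .
\end{equation}
The first inequality is Maclaurin's: for nonnegative numbers with mean $\bar z$, the expected product of $N$ of them drawn without replacement is at most $\bar z^N$. To see this, note that in any two of the numbers the expectation has the form $\alpha+\beta(z_1+z_2)+\kappa z_1z_2$ with $\kappa\ge0$. It therefore does not decrease when $z_1<\bar z<z_2$ are replaced by $\bar z$ and $z_1+z_2-\bar z$. Finitely many such moves make all the numbers equal.

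\medskip
\noindent\emph{Step 2: the average over a cube.}
Differentiate with respect to $\bt$ along a unit vector $\bv\in\mathbb{R}^C$, and put $\bar v=\sum_cf_{\bt}(c)v_c$. Then
\[
\partial_{\bv}\log f_{\bt}(r)=v_r-\bar v\in[-2,2],\qquad
\partial_{\bv}^2\log f_{\bt}(r)=\bar v^2-\sum_cf_{\bt}(c)v_c^2\in[-1,0].
\]
It follows that
\[
\partial_{\bv}^2f_{\bt}^{1/2}
=f_{\bt}^{1/2}\big\{\tfrac14(\partial_{\bv}\log f_{\bt})^2+\tfrac12\partial_{\bv}^2\log f_{\bt}\big\}\le f_{\bt}^{1/2},
\]
so $\partial_{\bv}^2\rho_{ij}\le\rho_{ij}\le1$ when $\rho_{ij}$ is regarded as a function of $\bt_{ij}$. By Taylor's formula, both $g=\log f_{\bt}(r)$ and $g=-\rho_{ij}$ satisfy
\begin{equation}\label{eq:taylor}
g(\bt+\Delta)\ge g(\bt)+\nabla g(\bt)'\Delta-\tfrac12\|\Delta\|^2
\qquad(\bt,\Delta\in\mathbb{R}^C).
\end{equation}
Up to a term not depending on $\bx$, the function $F(\bx)$ equals
\[
\frac12\sum_{(i,j)\in\Omega}\log f_{ij}(r_{ij};\bx)+\frac N{mn}\sum_{i,j}\{-\rho_{ij}(\bx)\}.
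\]
This is a combination of such functions $g$, with positive weights that sum to $3N/2$.

Fix the data and $\bg\in\cS$, and let $\bxi$ be uniform on $Q$. If $\mathbf{u}$ and $\mathbf{w}$ are the blocks of $\bxi$ added to $\ba_i$ and $\bb_{j,c}$, then coordinate $c$ of $\Delta=\bt_{ij}(\bg+\bxi)-\bt_{ij}(\bg)$ is $\ba_i'\mathbf{w}+\mathbf{u}'\bb_{j,c}+\mathbf{u}'\mathbf{w}$. These three terms are centered and uncorrelated, so
\[
E_{\bxi}\Delta_c=0,\qquad
E_{\bxi}\Delta_c^2=\frac{\sigma^2}3\big(\|\ba_i\|^2+\|\bb_{j,c}\|^2\big)+\frac{k\sigma^4}9\le k\sigma^2(1+\tau_2^2).
\]
Summing \eqref{eq:taylor} with the weights above and using $N\sigma^2=m+n$, we obtain $F(\bg)\le J+E_{\bxi}F(\bg+\bxi)$, where $J=C(1+\tau_2^2)(m+n)k$. By Jensen's inequality,
\begin{equation}\label{eq:two}
e^{F(\bg)}\le\frac{e^J}{\vol Q}\int_{\bg+Q}e^{F(\bx)}\,d\bx
\qquad\text{for all data and all }\bg\in\cS .
\end{equation}

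\medskip
\noindent\emph{Step 3: the volume.}
For $\cG_2$, let $\bP$ be the orthogonal projection of $\mathbb{R}^p$ that averages the $\ba_i$ within task subgroups and, for each $c$, the $\bb_{j,c}$ within worker subgroups. For $\cG_1$, let $\bP=0$. There are at most $C^mD^n$ such projections, each of rank $q\le C(D+1)k$. Workers in a subgroup share their rotations, and rotations preserve length. Hence every $\bg\in\cS$ satisfies $\|\bg-\bP\bg\|^2\le C\cG(\bg)\le C\tau_1$ for the projection given by its own memberships. Also $\|\bg\|\le\tau_2\sqrt p$, and points of $Q$ have length at most $\sigma\sqrt p$. Thus $\cS+Q$ lies in the union $T$ of the sets
\[
\big\{\bx:\ \|\bx-\bP\bx\|\le s\sqrt p,\ \ \|\bP\bx\|\le t\sqrt p\big\},
\qquad s=\sigma+\sqrt{C\tau_1/p},\quad t=\sigma+\tau_2 .
\]
A ball of radius $s\sqrt p$ in $\mathbb{R}^d$ has volume at most $\int e^{p-\|\mathbf{z}\|^2/s^2}d\mathbf{z}=e^p(\sqrt\pi s)^d\le e^p(2s)^d$. Each of the sets above therefore has volume at most $e^{2p}(2s)^{p-q}(2t)^q$. Since $\vol Q=(2\sigma)^p$,
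\[
\log\frac{\vol T}{\vol Q}\le m\log C+n\log D+2p+p\log\frac s\sigma+C(D+1)k\log\frac t\sigma .
\]
Here $(m+n)k\le p\le C(m+n)k$ and $1/\sigma\le\sqrt N\le m+n$, so that
\[
\frac s\sigma\le1+\sqrt{Cy}\le C(e+y),\qquad
\log\frac t\sigma\le\frac{\tau_2}\sigma\le\tau_2(m+n).
\]
By the definition of $K$, we conclude that
\begin{equation}\label{eq:three}
W:=J+\log\frac{\vol T}{\vol Q}\le\frac K8(m+n)k\log(e+y).
\end{equation}

\medskip
\noindent\emph{Conclusion.}
Apply \eqref{eq:two} at $\hat\bg$ and enlarge $\hat\bg+Q$ to the nonrandom set $T$. Tonelli's theorem and \eqref{eq:one} give $Ee^{F(\hat\bg)}\le e^W$. If $\cH(\hat\bg)\ge\epsilon$, then \eqref{eq:basic} and \eqref{eq:cond} give $F(\hat\bg)\ge N\epsilon^2/4-\tau_N/2$. By Markov's inequality, \eqref{eq:three} and \eqref{eq:cond},
\[
P\{\cH(\hat\bg)\ge\epsilon\}\le\exp\big(W+\tau_N/2-N\epsilon^2/4\big)\le\exp(-N\epsilon^2/8).
\]
This proves the theorem. \qed

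\subsection*{S.2\quad Proof of Corollary \ref{cor:xu}}

Since $\sqrt{mnk}\le k(m+n)$, we have $y\le e^\Lambda$, and so $\log(e+y)\le2\max(\Lambda,1)$. This gives the first condition in \eqref{eq:cond}. The second holds because $\lambda\tau_1<\epsilon^2/(m+n)\le N\epsilon^2/2$. \qed

\subsection*{S.3\quad Examples for Remark \ref{rem:reading}}

These examples use standard testing arguments and play no part in the proofs above. Take $\cG=\cG_2$, $m=n$, $C=2$, $D=k=\tau_2=1$, and true worker factors $b_{j,0}=1$ and $b_{j,1}=-1$. Then $\cG_2\le\sum_ia_i^2$. The label distributions for $a_i=a$ and $a_i=-a$ have affinity $\rho=1/\cosh a$ and squared Hellinger distance $h^2(a)=2-2/\cosh a$.

\medskip
\noindent\emph{A fixed set $\Omega$.}
Let $n$ be even, let $\tau_1=n$, and observe only the first $n/2$ rows. Set $a_i=0$ on those rows, and let the remaining $a_i$ all equal $1$ or all equal $-1$. The two parameters give the same law of the data and lie at distance $h(1)/\sqrt2$. Under one of them, any given estimator errs by at least half this distance with probability at least $1/2$. However, \eqref{eq:rate} has $\epsilon^2\asymp n^{-1}\log n\to0$ and $N\epsilon^2\to\infty$, so \eqref{eq:target} fails.

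\medskip
\noindent\emph{A vanishing logarithm.}
Observe all entries and let $\tau_1=2\exp(n^{-1/2})$. Then $\Lambda=n^{-1/2}$, and \eqref{eq:rate} read literally has $\epsilon^2\asymp n^{-3/2}$ and $N\epsilon^2\to\infty$. Let $a_i=\pm a$ with $a=n^{-1/2}$ and independent uniform signs. The two possible laws $\mu_\pm$ of a whole row have affinity $(\cosh a)^{-n}\ge e^{-1/2}$. By the Cauchy--Schwarz inequality, any guess of a given sign is wrong with probability at least
\[
\tfrac12\sum\min(\mu_+,\mu_-)\ge\tfrac14\Big(\sum\sqrt{\mu_+\mu_-}\Big)^2\ge\frac1{4e}.
\]
Given an estimator, guess each sign by choosing the candidate row nearer to the fitted row in Hellinger distance averaged over the row. By the triangle inequality, each wrong guess contributes at least $h^2(a)/(4n)$ to $\cH^2$. The fraction of wrong guesses lies in $[0,1]$ and has mean at least $1/(4e)$, so it is at least $1/(8e)$ with probability at least $1/(8e)$. Hence, for some choice of signs, $\cH^2\ge h^2(a)/(32e)\asymp n^{-1}$ with probability at least $1/(8e)$. Again \eqref{eq:target} fails for large $n$.

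\end{document}
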